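# RESILIENT SOS LOWER BOUND FOR EXACT PLANTED CLIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Sum-of-Squares (SoS) lower bound for the exact planted clique problem survives adversarial edge deletions, and we determine how unlikely it is to fail. Let $0<\epsilon<1/2$, let $d\le c\epsilon^2\log n$ be a positive even integer, and let $d^2\le\omega\le n^{1/2-\epsilon}$, where $c>0$ is an absolute constant. With probability at least $1-\exp(-cn^2/\omega)$ over $G\sim G(n,1/2)$, degree-$d$ SoS cannot refute a clique of size exactly $\omega$, even after any $cn^2/\omega$ edges are deleted. Both occurrences of $n^2/\omega$ are optimal up to a constant factor. This improves the theorem of Pang, which has degree $\Omega(\epsilon^2\log n/\log\log n)$, failure probability $n^{-4\log n}$ and no deletions.

The main new tool is a low-degree positivity certificate for Shearer's measure from the local lemma. It lets us remove a conflict graph from a pseudo-distribution without changing the degrees of its moments.

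## 1. Introduction

A graph $G\sim G(n,1/2)$ typically has no clique of size $2.1\log n$, yet no efficient method is known to certify the absence of cliques of size $n^{1/2-\epsilon}$. SoS lower bounds explain this for a large class of methods by showing that a typical graph is hard. We ask how far from typical a graph must be to become easy.

**Definition 1.1.** For a graph $G$ on $[n]$ and a number $\omega$, **Exact Clique** is the system
$$x_i^2=x_i,\qquad x_ix_j=0\ \ (ij\text{ a non-edge}),\qquad x_1+\dots+x_n=\omega .$$

Polynomials in $x$ are always reduced modulo $x_i^2=x_i$. We write $x_S=\prod_{i\in S}x_i$ and $x(W)=\sum_{i\in W}x_i$.

**Definition 1.2.** Let $d$ be even. A **degree-$d$ pseudo-expectation** for Exact Clique is a linear functional $\widetilde E$ on polynomials of degree at most $d$ such that:

- $\widetilde E1=1$, and $\widetilde Ex_S=0$ whenever $S$ is not a clique;
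- $\widetilde E\big((x([n])-\omega)x_S\big)=0$ for $|S|<d$;
- $\widetilde Ef^2\ge0$ for $\deg f\le d/2$.

We call $G$ **hard** (for $d,\omega$) if such a functional exists.

A hard graph has no degree-$d$ SoS refutation, and adding edges keeps it hard. Turán's construction gives an obvious way to make a graph easy.

**Observation 1.1.** *Let $2\le\omega\le n$. Every graph has a degree-2 refutation after the deletion of at most $n^2/\omega$ edges. Moreover, $G(n,1/2)$ has one with probability at least $2^{-n^2/\omega}$.*

*Proof.* Split $[n]$ into $\lceil\omega\rceil-1$ nearly equal classes $V_i$. At most $n^2/\omega$ pairs lie inside classes. If none of them is an edge, then $1-x(V_i)=(1-x(V_i))^2$ modulo the axioms. Summing over $i$ writes the negative number $\lceil\omega\rceil-1-\omega$ as a sum of squares. □

**1.1. Previous work.** After [FK03, MPW15, DM15, HKP+18], Barak et al. [BHK+19] proved a degree lower bound $\Omega(\epsilon^2\log n)$ at $\omega=n^{1/2-\epsilon}$ for the *non-exact* problem, where the size axiom is only required in expectation. For Exact Clique, Pang [Pan21] proved the bound $\Omega(\epsilon^2\log n/\log\log n)$ with probability $1-n^{-4\log n}$, and asked whether the factor $\log\log n$ can be removed.

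More recently, [XFQT26] reached $\omega=\Omega(\sqrt n)$ for the exact problem at degree four, and [PX26] gave sharp bounds at degree two. Those results concern clique sizes above our range. The non-exact bound was extended to several cliques in [MR26].

Concentration of the degree-two relaxation was studied in [Coj05, AB]. We are not aware of an earlier result that matches Observation 1.1 for polynomially large $\omega$, even at degree two. Applying the known bounds to edge-disjoint blocks of at least $\omega^2$ vertices gives only $O(n^2/\omega^4)$ independent trials.

**1.2. Results of the paper.**

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon<1/2$, let $d$ be even, and suppose that*
$$2\le d\le c\,\epsilon^2\log n,\qquad d^2\le\omega\le n^{1/2-\epsilon}.$$
*With probability at least $1-\exp(-cn^2/\omega)$ over $G\sim G(n,1/2)$, every graph obtained from $G$ by deleting at most $cn^2/\omega$ edges is hard for $d,\omega$.*

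For fixed $\epsilon$ and $\omega=n^{1/2-\epsilon}$, the theorem answers Pang's question. With Observation 1.1, it also shows that a degree-$d$ refutation exists with probability
$$\exp\big(-\Theta(n^{3/2+\epsilon})\big)$$
for every even $d$ with $2\le d\le c\epsilon^2\log n$. In this case the degree $\Omega(\log n)$ is optimal up to a factor depending on $\epsilon$ [Pan21, Observation 1.1]. We do not claim that the dependence on $\epsilon$ is optimal.

The failure probability is small enough for a union bound over vertex sets.

**Corollary 1.1.** *Fix $0<\epsilon<1/2$. With probability $1-o(1)$, every induced subgraph of $G(n,1/2)$ on $k\ge\log^2n$ vertices requires SoS degree $\Omega(\epsilon^2\log k)$ for Exact Clique with $\omega=k^{1/2-\epsilon}$.*

*Proof.* We have $\sum_{k\ge\log^2n}n^k\exp(-ck^{3/2+\epsilon})=o(1)$. □

## 2. Key technical ideas

**2.1. From deletions to probability.** Conditioned on an event of probability $e^{-t}$, the graph $G(n,1/2)$ can be coupled to contain all but $O(t)$ edges of $G(n,1/4)$. This is an entropy coupling in the spirit of [Mar86]. So it suffices to show that a typical $G(n,1/4)$ stays hard when a graph $H$ with $O(n^2/\omega)$ edges is deleted.

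**2.2. Thinning by Shearer's measure.** We start from a pseudo-clique much larger than $\omega$, and pass to a random $H$-independent subset of it. The subset is drawn from Shearer's measure [She85, SS05], whose moments are $\prod_{j\in S}z_j$ on independent sets $S$ and zero elsewhere. We prove that this measure has a positivity certificate of degree $O(d)$ whenever $z$ has a small constant sum on each neighbourhood. This is what avoids any logarithmic loss.

**2.3. Flat sets.** The pseudo-clique must therefore meet each $H$-neighbourhood in about the expected number of vertices, although $H$ depends on $G$. We prove this for all *flat* sets, those uncorrelated with the neighbourhoods of $G$. An argument like Chang's lemma [Cha02] shows that all correlations of a set come from a few vertices. Random subsampling avoids those vertices.

**2.4. The starting functional.** We need the pseudo-calibration of [BHK+19] at density $1/4$, with an entrywise error bound, so we prove its positivity here. The ribbons and the recursive factorization are from [BHK+19] (see also [PR20]), and the trace estimate follows [AMP16]. We replace the intersection tradeoff lemma of [BHK+19] by a product formula.

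**2.5. Structure of the paper.** Section 3 defines the functionals and states Theorems 2 and 3. Sections 4–6 prove Theorem 2, Section 7 proves Theorem 3, and Section 8 deduces Theorem 1.

**Notation.** Logarithms are to base 2. Put $\chi_{uv}=3$ for an edge, $\chi_{uv}=-1$ for a non-edge, and $\chi_{vv}=0$. These variables are centred at density $1/4$. For an edge set $T$ let $\chi_T=\prod_{uv\in T}\chi_{uv}$. For vertex sets $S,W$ let
$$\psi_S(W)=\sum_{j\in W}\prod_{v\in S}(\chi_{jv}/3).$$
For $f=\sum f_Sx_S$, put $\bar f=\sum|f_S|x_S$ and $\|f\|_1=\sum|f_S|$. We write $\mathbb E_q$ for expectation over independent Bernoulli($q$) variables $x_i$.

**Parameter regime.** Throughout,
$$\gamma=n^{-\epsilon/10},\quad m=\lceil\gamma^4n\rceil,\quad q=\gamma^4/\sqrt m,\quad \tau=16\lfloor c_1\log(1/\gamma)\rfloor,\quad \ell=\tau/4,\quad D=7d .$$
The letter $\Gamma$ denotes a quantity $2^{C\tau}$, where the absolute constant $C$ may change from line to line and does not depend on $c_1$ or $c$. We choose $c_1$ so small that always $\Gamma\le\gamma^{-1/4}$, and then choose $c$ small in terms of $c_1$.

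Since $2\le d\le c\epsilon^2\log n$, the number $n$ is large, and
$$\sqrt{\log n}\le\tau\le\log n,\qquad \gamma\ge n^{-1/20},\qquad 32D\le\tau,\qquad \gamma^{\tau/32}\le n^{-6D}.$$
In particular, $\Gamma$ absorbs fixed powers of $\log n$. All $o(1)$ terms are uniform in the parameters.

## 3. Pseudo-expectations

**3.1. The starting functional.** For a graph on $[m]$ define
$$E_0(x_S)=\sum_{T:\,|V(T)\cup S|\le\tau}q^{|V(T)\cup S|}\chi_T. \tag{3.1}$$
If $S$ contains a non-edge, toggling that pair in $T$ cancels the terms in pairs. So $E_0$ vanishes on non-cliques.

Call a vertex set $W$ **flat** if $|\psi_S(W)|\le\gamma|W|$ for every vertex set $S$ with $1\le|S|\le\tau$.

**Theorem 2.** *With probability $1-o(1)$ over $G(m,1/4)$, we have $E_0(1)>0$, and every $f$ of degree at most $D$ satisfies:*

1. *$E_0(f^2)\ge0$;*
2. *for every flat $W$ with $\mu:=q|W|\ge\gamma^{-2}$,*
$$E_0\big((x(W)/\mu-1)^2f^2\big)\le2\gamma^{1/2}E_0(f^2).$$

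**3.2. The thinned functional.** Let $H$ be a graph on a set $U$, with closed neighbourhoods $N[j]$. Let $z=(z_j)_{j\in U}$ be real variables and put $\kappa=1/100$. The **generators** are
$$z_j,\qquad \kappa-z(N[j]),\qquad z(U)-50\omega .$$
Let $\mathcal K_t$ be the closed convex cone generated by the polynomials $h_1\cdots h_r\,p^2$, where the $h_i$ are generators and $r+2\deg p\le t$.

**Theorem 3.** *Let $d\ge2$ and $\omega\ge d^2$, and let $\mathcal E$ be a linear functional on $\mathbb R[z]$ that is nonnegative on $\mathcal K_{7d}$. Define*
$$E_1(x_S)=\begin{cases}\mathcal E\big(\prod_{j\in S}z_j\big)&\text{if }S\subseteq U\text{ is independent in }H,\\0&\text{otherwise.}\end{cases}$$
*Then $E_1(f^2)\ge0$ and $E_1\big((x(U)-2\omega)f^2\big)\ge0$ whenever $\deg f\le d$.*

**3.3. The exact functional.** The next lemma uses the top-down filtration and the homogenization of [Pan21]. The lower bound on the size is what makes positivity easy.

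**Lemma 3.1.** *Let $\omega\ge d$ and $X=x([n])$. Suppose that a linear functional $E_1$ vanishes on non-cliques of $G$ and has $E_1(1)>0$. Suppose also that $E_1(f^2)\ge0$ and $E_1((X-2\omega)f^2)\ge0$ for $\deg f\le d$. Then $G$ is hard.*

*Proof.* For $|S|=s\le d$ put
$$E_2(x_S)=\binom{\omega-s}{d-s}^{-1}E_1\Big(x_S\binom{X-s}{d-s}\Big).$$
This vanishes on non-cliques. The size constraints follow from $\sum_{i\notin S}x_{S\cup\{i\}}=x_S(X-s)$.

If $p$ has degree at most $d$ and nonnegative coefficients as a polynomial in $X-2\omega$, then $E_1(p(X)f^2)\ge0$ for $\deg f\le d/2$. This applies to $\binom{X-\omega}{r}$ for $r\le d$. It also applies to $\binom Xd$, whose constant coefficient in this expansion is positive, so $E_2(1)>0$.

Any polynomial of degree at most $d/2$ differs from some $f=\sum_{|I|=d/2}f_Ix_I$ by $(X-\omega)h$ with $\deg h<d/2$. So it suffices to check positivity for such $f$. If $|I\cap J|=u$, Vandermonde's identity gives
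$$\binom{X-d+u}{u}\Big/\binom{\omega-d+u}{u}=\sum_r\binom ur\binom{X-\omega}{r}\Big/\binom{\omega-d+r}{r}.$$
With $f_R=\sum_{I\supseteq R}f_Ix_I$, we obtain
$$E_2(f^2)=\sum_{|R|\le d/2}\binom{\omega-d+|R|}{|R|}^{-1}E_1\Big(\binom{X-\omega}{|R|}f_R^2\Big)\ge0 .$$
Now divide $E_2$ by $E_2(1)$. □

## 4. Some preparation

In Sections 4–6 the graph is $G(m,1/4)$.

**4.1. Moments of polynomials.**

**Lemma 4.1.** *Let $(X_v)$ be disjoint vertex sets, and let $T$ be a graph on their indices. For $\phi\in\prod X_v$, let $\beta_\phi\in[-1,1]$ depend only on pairs that do not join $X_u$ to $X_v$ for any $uv\in T$. For $r\ge2$,*
$$\Big\|\sum_\phi\beta_\phi\chi_{\phi(T)}\Big\|_{L^r}\le O(\sqrt r)^{|T|}\prod_{v\in V(T)}|X_v|^{1/2}\prod_{v\notin V(T)}|X_v| .$$

*Proof.* Suppose the coefficients $a_e$ are independent of the variables $\chi_e$ in a sum. Khintchine's and Minkowski's inequalities give $\|\sum a_e\chi_e\|_{L^r}^2\le O(r)\sum\|a_e\|_{L^r}^2$. Apply this once for each edge of $T$. □

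We reduce to disjoint sets by **colouring**. Fix $K\subseteq[m]$. A family of configurations that is invariant under permutations fixing $K$ pointwise splits into orbits. Each orbit is described by a *pattern* on $K\sqcup[h]$. The sum over an orbit is the sum over injective maps $\phi$ fixing $K$, divided by a positive integer.

Colour $[m]\setminus K$ randomly with classes $X_1,\dots,X_h$, and put $X_v=\{v\}$ for $v\in K$. The sum over injective maps is $h^h$ times the average of the sum over $\phi\in\prod X_v$.

**4.2. Ribbons.** A **ribbon** $\mathcal R=(A,B;T)$ has sides $A,B$, edge set $T$ and vertex set $V(\mathcal R)=A\cup B\cup V(T)$. Its **excess** is
$$e(\mathcal R)=|V(\mathcal R)|-(|A|+|B|)/2 .$$
Let $s_T(A,B)$ be the largest number of vertex-disjoint $A$–$B$ paths in $T$, allowing one-point paths. By Menger's theorem it is also the least size of an $A$–$B$ separator. Say that $B$ is *linked to* $A$ if $s_T(A,B)=|B|$.

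A ribbon $(I,A;T)$ is **left** if $T$ has no edge inside $A$, and both $A$ and every set $A\cup\{v\}$ with $v$ in the ribbon are linked to $I$. A **right** ribbon is the transpose of a left one. A ribbon $(A,B;T)$ is **middle** if $s_T(A,B)=|A|=|B|$.

A left ribbon $(I,A;T_1)$ and a ribbon $(A,Y;T_2)$ whose vertex sets meet exactly in $A$ have the **composition** $(I,Y;T_1\sqcup T_2)$. Excess is additive under composition.

**Lemma 4.2.**

1. *Every ribbon $(I,Y;T)$ is in a unique way the composition of a left ribbon $(I,A;T_1)$ and a ribbon $(A,Y;T_2)$ with $s_{T_2}(A,Y)=|A|$. Moreover, $|A|=s_T(I,Y)$.*
2. *A composition is left if and only if its second factor is left.*

*Proof.* (1) Among the minimum $I$–$Y$ separators choose $A$ so that the set $X$ reachable from $I\setminus A$ in $T-A$ is smallest. Let $T_1$ consist of the edges meeting $X$, and let $T_2=T\setminus T_1$.

Each of $|A|$ disjoint $I$–$Y$ paths meets $A$ once, lying in $X$ before that and outside $X$ afterwards. So $A$ is linked to $I$ in $T_1$ and to $Y$ in $T_2$. Suppose $A\cup\{v\}$, with $v\in X$, were not linked to $I$ in $T_1$. A set of size $|A|$ would then separate it from $I$ in $T_1$. That set would be a minimum $I$–$Y$ separator in $T$ with reachable set inside $X\setminus\{v\}$, a contradiction.

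For uniqueness, take any such factorization, and let $X$ be the vertex set of the first factor minus $A$. Concatenating paths shows that $s_T(I,Y)=|A|$, and that $s_T(I,Y\cup\{v\})>|A|$ for $v\in X$. For $v\notin X$, the set $A$ separates $I$ from $Y\cup\{v\}$. So $X$ is determined by the ribbon. Then so are $T_1$, the set of edges meeting $X$, and $A=(I\cup V(T_1))\setminus X$.

(2) The first factor has no edge inside $Y$. If the composition is left, shorten each linking path so that it starts at its last vertex in the first factor. That vertex lies in $A$, and we obtain the linkages required of the second factor.

Conversely, suppose the second factor is left. Prefix its linkages with a linkage from $I$ to $A$. For a vertex $v\notin A$ of the first factor, use a linkage from $I$ to $A\cup\{v\}$ followed by one from $A$ to $Y$. □

**4.3. Chains and cores.** A **chain** $\mathcal C$ is a sequence of ribbons, its *layers*, $\mathcal R_i=(A_{i-1},A_i;T_i)$ for $1\le i\le k$. Their vertex sets $V_i$ may overlap arbitrarily. The sides of the chain are $A_0$ and $A_k$. Put $V(\mathcal C)=\bigcup V_i$, $e(\mathcal C)=\sum e(\mathcal R_i)$ and $\chi_{\mathcal C}=\prod\chi_{T_i}$. Define the past and future of layer $i$ by
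$$P_i=V_i\cap(A_0\cup V_1\cup\dots\cup V_{i-1}),\qquad F_i=V_i\cap(V_{i+1}\cup\dots\cup V_k\cup A_k),$$
and put $s_i=s_{T_i}(P_i,F_i)$.

A **triple** is a chain $(\mathcal R,\mathcal C,\mathcal R')$ with $\mathcal R$ left and $\mathcal R'$ right. Its *contact sets* are
$$Z=V(\mathcal R)\cap\big(V(\mathcal C)\cup V(\mathcal R')\big),\qquad Z'=V(\mathcal R')\cap\big(V(\mathcal C)\cup V(\mathcal R)\big).$$
It is **proper** if $Z$ and $Z'$ are the left and right sides of $\mathcal C$.

**Definition 4.1.** A **core** of depth 0 is a middle ribbon. A core of depth $j+1$ is an improper triple $\big((A^*,A;T),\mathcal C,(B,B^*;T')\big)$ in which $\mathcal C$ is a core of depth $j$ and
$$s_T(A^*,Z)=|A^*|,\qquad s_{T'}(Z',B^*)=|B^*|.$$

Here $|A^*|\ge|A|$, strictly if $Z\ne A$, and likewise on the right. So a core with sides of size at most $\ell$ has depth at most $2\ell$, and a core of positive depth has positive excess. Extending a chain only enlarges the sets $P_i$ and $F_i$. Hence every layer of a core satisfies
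$$s_i\ge\max(|A_{i-1}|,|A_i|). \tag{4.1}$$

**4.4. Norm bounds.**

**Lemma 4.3.** *Let $\mathcal F$ be a permutation-invariant family of cores, or of left ribbons. Suppose its members have side sizes $a,b\le\ell$ and excess $e\in[1/2,\tau]$, and satisfy $\sum_i(|V_i|-s_i)\le\theta$. Let $M(A,B)$ be the sum of $\chi_{\mathcal C}$ over members with sides $A,B$, where cores carry the sign $(-1)^{\rm depth}$. Then*
$$\mathbb E\|M\|\le\Gamma^e\,4^{\binom{\min(a,b)}2}\,m^{\theta/2}.$$
*For left ribbons the power of $4$ can be omitted.*

*Proof.* Write $M=\sum_KM_K$ according to $K=\bigcap_iA_i$. Layer $i$ has at most $2e(\mathcal R_i)$ vertices outside $A_{i-1}\cap A_i$, so the chain has $h\le2e$ vertices outside $K$. Each row and column is therefore used by at most $(\ell+1)^{2e}$ of the $M_K$. Cauchy–Schwarz gives $\|M\|\le\Gamma^e\max_K\|M_K\|$.

Put $r=\lceil\log^2n\rceil$. There are at most $(m+1)^\ell$ sets $K$, so it suffices to bound the $L^{2r}$ norm of each $\|M_K\|$.

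*Counting patterns.* There are $O(\tau)$ layers, so their vertex sets and sides can be chosen in $\Gamma^e$ ways. Layer $i$ has at most $4\tau e(\mathcal R_i)$ pairs not inside $A_{i-1}\cap A_i$. Pairs inside that set can be edges only in the middle layer, which has at most $\binom{\min(a,b)}2$ of them. So the number of patterns, each weighted by $3^{\sum|T_i|}$, is at most $\Gamma^e4^{\binom{\min(a,b)}2}$. For left ribbons it is at most $\Gamma^e$.

*Product formula.* Fix a pattern and a colouring. Let $M_i$ be the matrix of $(P_i,F_i;T_i)$. Its rows and columns are assignments to $P_i$ and $F_i$, and its entries sum $\chi_{\phi(T_i)}$ over compatible assignments $\phi$ to $V_i$. The matrix of the pattern is exactly
$$\prod_{i=1}^k(M_i\otimes\mathrm{Id}).$$
The identity in the $i$th factor acts on the vertices that occur both before and after layer $i$ but not in it.

*One layer.* Put $p=rk$. The trace of $(M_iM_i^\top)^p$ sums over $2p$ cyclically ordered assignments, which agree alternately on $F_i$ and on $P_i$. A term has zero mean unless every image edge occurs at least twice. In that case each vertex of $V_i$ takes at most $p$ values.

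Consider one of $s_i$ disjoint $P_i$–$F_i$ paths, with $j$ edges. Its images form a connected graph with at most $pj$ edges, so its vertices take at most $pj+1$ values in total. Altogether at most $p(|V_i|-s_i)+s_i$ values occur. Each vertex outside $P_i\cap F_i$ has at most $(2p)^{2p}$ equality patterns, and the other vertices are constant. Hence
$$\big\|\,\|M_i\|\,\big\|_{L^{2p}}\le2\cdot3^{|T_i|}(2p)^{2e(\mathcal R_i)}m^{(|V_i|-s_i)/2}.$$
Multiply these bounds using Hölder's inequality, and sum over patterns. The factors $2^k$, $(2p)^{2e}$ and $h^h$ are all at most $\Gamma^e$. □

## 5. PSDness analysis, I: Recursive factorization

**Lemma 5.1.** *For all $I,J$ and $e$, the sum of $\chi_T$ over ribbons $(I,J;T)$ of excess $e$ equals*
$$\sum(-1)^{\operatorname{depth}\mathcal C}\chi_{\mathcal R}\chi_{\mathcal C}\chi_{\mathcal R'},$$
*taken over all triples with sides $I,J$ and excess $e$ in which $\mathcal C$ is a core.*

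*Proof.* Apply Lemma 4.2(1) from the left, and then to the second factor from the right. This identifies ribbons with proper triples whose core has depth 0. It remains to match improper triples of core depth $j$ with proper triples of core depth $j+1$, preserving sides, excess and character. The alternating sum then telescopes.

Let $(\mathcal R,\mathcal C,\mathcal R')$ be improper, with $\mathcal R=(I,A;T)$. Factor $(I,Z;T)$ into $\mathcal R_*=(I,A^*;T_1)$ and $(A^*,Z;T_2)$ by Lemma 4.2(1). Put $\mathcal S=(A^*,A;T_2)$.

A vertex of $Z\setminus(A\cup A^*)$ lies in $V(\mathcal R)$ but not in $V(\mathcal R_*)$, so it meets $T_2$. Thus $Z\subseteq V(\mathcal S)$, and $\mathcal R$ is the composition of $\mathcal R_*$ and $\mathcal S$. By Lemma 4.2(2), $\mathcal S$ is left.

Do the same on the right. The triple $(\mathcal S,\mathcal C,\mathcal S')$ still has contact sets $Z,Z'$, so it is a core of depth $j+1$. Together with $\mathcal R_*$ and $\mathcal R'_*$ it forms a proper triple.

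Conversely, given such a proper triple, compose $\mathcal R_*$ with $\mathcal S$ and $\mathcal S'$ with $\mathcal R'_*$. The results are left and right by Lemma 4.2(2). By properness, the contact sets remain those of $(\mathcal S,\mathcal C,\mathcal S')$. Uniqueness in Lemma 4.2(1) shows that the two operations are inverse. □

Define matrices indexed by sets of size at most $\ell$:
$$L(I,A)=\sum_{\mathcal R\text{ left}}q^{e(\mathcal R)}\chi_{\mathcal R},\qquad Q(A,B)=\sum_{\mathcal C\text{ core}}(-1)^{\operatorname{depth}\mathcal C}q^{e(\mathcal C)}\chi_{\mathcal C}.$$
Both sums run over objects with the indicated sides and excess at most $\tau$. Put
$$M^+(I,J)=q^{(|I|+|J|)/2}(LQL^\top)(I,J).$$

**Lemma 5.2.** *With probability $1-o(1)$, we have $M^+\succeq0$. On the same event, $f^\top M^+f\ge n^{-4D}\|f\|_1^2/8$ for every $f$ supported on cliques of size at most $D$.*

*Proof.* The matrix $Q$ is symmetric, and we claim that it vanishes on non-clique rows. Let $uv\subseteq A_0$ be a non-edge. Take the first layer whose right side does not contain both $u$ and $v$, or the middle layer if that comes earlier. Its left side contains both vertices. Toggling $uv$ in this layer changes no vertex set and no linkage from its left side. It is therefore an involution on cores that negates $\chi_{\mathcal C}$, and the claim follows.

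Let $\Pi$ be the coordinate projection on cliques, and let $\Lambda=\operatorname{diag}\big(2^{\binom{|A|}2}\big)$. The cores of excess 0 contribute $\Lambda\Pi\Lambda$. For the others, (4.1) lets us take $\theta=e$ in Lemma 4.3. Since $q\sqrt m=\gamma^4$,
$$\mathbb E\|\Lambda^{-1}Q\Lambda^{-1}-\Pi\|\le(\ell+1)^2\sum_{e\ge1/2}(\Gamma\gamma^4)^e=o(1).$$
So $Q\succeq\Pi/2$ with probability $1-o(1)$, which gives $M^+\succeq0$.

Split $L$ into blocks $L_{a,b}$ by the sizes of its indices. Then $L_{a,a}=\mathrm{Id}$, and $L_{a,b}=0$ for $a<b$. For $a>b$, Lemma 4.3 applies with $\theta=e+(a-b)/2$. Thus, with probability $1-o(1)$, all these blocks satisfy $\|L_{a,b}\|\le m^{(a-b)/4}$.

Let $L'$ be the principal submatrix of $L$ on cliques of size at most $D$. After conjugation by $\operatorname{diag}(m^{-|A|})$ it is within $1/2$ of the identity, so $\|L'^{-1}\|\le2m^D$. With $\hat f_I=q^{|I|/2}f_I$,
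$$f^\top M^+f\ge\tfrac12\|L'^\top\hat f\|_2^2\ge\tfrac18m^{-2D}q^D(m+1)^{-D}\|f\|_1^2 .$$
Finally, $q\ge1/m$ and $m+1\le n$. □

We also need a variant of $E_0$ with a simpler truncation:
$$E_0'(f)=\sum_{T:\,|V(T)|\le\tau}\chi_T\,\mathbb E_q[x_{V(T)}f].$$

**Lemma 5.3.** *With probability $1-o(1)$, all $I,J$ of size at most $\ell$ satisfy*
$$|M^+(I,J)-E_0(x_{I\cup J})|\le\gamma^\tau q^{|I\cup J|},\qquad|E_0'(x_I)-E_0(x_I)|\le\gamma^\tau q^{|I|}.$$

*Proof.* Put $K=I\cup J$. View a triple as a chain with $k$ layers and vertex set $V$. Its power of $q$ in $M^+$ is
$$\mathrm{wt}=\sum_{i=1}^k|V_i|-\sum_{i=1}^{k-1}|A_i|=|V|+\sum_{i\ge2}\big(|P_i|-|A_{i-1}|\big).$$
By Lemma 5.1, the first difference is the sum of those terms of $M^+(I,J)$ that have $\mathrm{wt}>\tau$.

Call $v\in V\setminus K$ *silent* if every edge at $v$ occurs in at least two layers. We claim that at most $\mathrm{wt}-|V|$ vertices are silent.

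Let $\mathcal I_i$ be the set of silent vertices whose last layer is $i$, and take $v\in\mathcal I_i$. Every edge at $v$ in layer $i$ occurs earlier, so both of its ends lie in $P_i$. If $v$ has no edge in this layer, then $v\in A_{i-1}$. In either case $i\ge2$ and $v\in P_i\setminus F_i$.

It follows that $P_i\setminus\mathcal I_i$ separates $P_i$ from $F_i$ in $T_i$. For $i\ge2$ we have $s_i\ge|A_{i-1}|$, by (4.1) and because the last layer is right. Hence $|\mathcal I_i|\le|P_i|-|A_{i-1}|$, which proves the claim.

Now fix a pattern and a colouring. At each non-silent vertex outside $K$, choose an edge that occurs in only one layer. Apply Lemma 4.1 to these edges with $r=\lceil\log^2n\rceil$. By the claim, the resulting power of $m$ is at most $m^{(\mathrm{wt}-|K|)/2}$.

Counting as in Lemma 4.3, all patterns and remaining factors together contribute $2^{O(\tau^2)}$. Since $\mathrm{wt}-|K|\ge\tau/2$, the first difference has $L^r$ norm at most $\Gamma^\tau\gamma^{2\tau}q^{|K|}$.

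The second difference is a sum over simple graphs $T$ with $|V(T)|\le\tau<|V(T)\cup I|$. These have more than $\tau/2$ vertices outside $I$ and no silent vertices. So the same estimate holds with $K=I$. Markov's inequality and a union bound finish the proof. □

The last two lemmas give the following with probability $1-o(1)$:
$$E_0(f^2)\ge-\gamma^\tau\,\mathbb E_q\bar f^{\,2}\qquad(\deg f\le\ell), \tag{5.1}$$
$$|E_0(f)-E_0'(f)|\le\gamma^\tau\,\mathbb E_q\bar f\qquad(\deg f\le\ell), \tag{5.2}$$
$$E_0(f^2)\ge n^{-5D}\|f\|_1^2\qquad(f\text{ supported on cliques of size}\le D). \tag{5.3}$$
Since $E_0$ vanishes on non-cliques, (5.3) proves Theorem 2(1) and $E_0(1)>0$.

## 6. PSDness analysis, II: Flat sets

Put
$$\Sigma_t(W)=\sum_{T:\,|V(T)|\le\tau}\binom{|V(T)\cap W|}{t}q^{|V(T)|}\chi_T .$$

**Lemma 6.1.** *With probability $1-o(1)$, every flat $W$ with $\mu=q|W|\ge\gamma^{-2}$ satisfies $|\Sigma_t(W)|\le2(\Gamma\gamma\mu)^t$ for all $0\le t\le\tau$.*

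*Proof.* Let $\alpha$ be a graph on $[h]$ without isolated vertices, where $\max(t,1)\le h\le\tau$. There are at most $\Gamma^h$ such graphs. So it suffices to show that
$$\Big|q^h\sum_\phi\chi_{\phi(\alpha)}\Big|\le\mu^t(\Gamma\gamma)^h, \tag{6.1}$$
where $\phi$ runs over injective maps with $\phi([t])\subseteq W$.

*Small sets.* Put $w=\gamma^{-4}$. Call $W'$ *tame* if $|W'|\le2w$ and $|\psi_S(W')|\le2\gamma w$ for all $1\le|S|\le\tau$. Fix a colouring $X_1,\dots,X_h$ of $[m]$, and sets $W_i\subseteq X_i$ of size at most $2w$ for $i\le t$. Define
$$Y=q^{h-t}w^{-t}\sum_{\phi\in W_1\times\dots\times W_t\times X_{t+1}\times\dots\times X_h}\chi_{\phi(\alpha)} .$$

Take a maximal matching of $\alpha$, and let $J$ be the set of unmatched vertices in $[t]$. Add to the matching one edge at each unmatched vertex outside $[t]$. The resulting graph $T$ satisfies
$$V(T)=[h]\setminus J,\qquad|T|\le(t-|J|)/2+(h-t).$$
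The set $J$ is independent. So once $\phi$ is fixed outside $J$, the sum over $\phi|_J$ factors into terms $3^{|S|}\psi_S(W_i)$ with $i\in J$ and $S\ne\emptyset$.

Clip each such $\psi_S(W_i)$ to the interval $[-2\gamma w,2\gamma w]$, and call the result $Y'$. Then $Y'=Y$ when all the $W_i$ are tame. Lemma 4.1 with $r=w\log^2n$ gives
$$\|Y'\|_{L^r}\le\Gamma^h\,(r^{1/4}w^{-1/2})^{t-|J|}\,(q\sqrt{mr})^{h-t}\,\gamma^{|J|}\le(\Gamma\gamma)^h .$$

There are at most $(m+1)^{2wt}\le4^r$ choices of $(W_i)$. Let $Y^*$ be the maximum of $|Y|$ over tame choices, averaged over colourings. Then $\mathbb EY^*\le(\Gamma\gamma)^h$. By Markov's inequality, after enlarging $\Gamma$, with probability $1-o(1)$ we have $Y^*\le(\Gamma\gamma)^h$ for all $\alpha$ and $t$.

*Sampling.* Fix a graph with this property and a flat set $W$ as in the statement. Colour randomly, and put each vertex of $W\cap X_i$ in $W_i$ with probability $hw/|W|\le1$. The sum in (6.1), including its factor $q^h$, equals $\mu^th^{h-t}$ times the mean of $Y$.

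Each vertex of $W$ enters a given $W_i$ independently with probability $w/|W|$. By flatness, Bernstein's inequality and a union bound over $S$, all the $W_i$ are tame except with probability $\exp(-\gamma^{-2}/4)$. Since always $|Y|\le n^{3\tau}$, the exceptional choices contribute at most $\gamma^\tau$ to the mean. This proves (6.1). □

*Proof of Theorem 2(2).* Put $\nu=\tau/16$ and expand
$$(x(W)-\mu)^{2\nu}=\sum_{J\subseteq W}\beta_{|J|}\prod_{j\in J}(x_j-q).$$
Here $\beta_t$ is the mean of the $t$th forward difference of $(\,\cdot-\mu)^{2\nu}$ at a $\mathrm{Bin}(|W|-t,q)$ variable. It vanishes for $t>2\nu$. The mean value theorem and the usual binomial moment bounds give $|\beta_t|\le\Gamma^{2\nu}\mu^{\nu-t/2}$.

By Lemma 6.1 and $\sqrt\mu\le\gamma\mu$,
$$\big|E_0'\big((x(W)-\mu)^{2\nu}\big)\big|=\Big|\sum_t\beta_t(1-q)^t\Sigma_t(W)\Big|\le(\Gamma\gamma\mu)^{2\nu}.$$
Put $u=\gamma^{-1/4}(x(W)/\mu-1)$. Then $|E_0'(u^{2\nu})|\le\gamma^\nu$. Also
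$$4\,\mathbb E_q(1+\bar u)^{2\nu}\le4(4\gamma^{-1/4})^{2\nu}\le\gamma^{-\nu},$$
so every use of (5.1) or (5.2) below has error at most $\gamma^\nu$. In particular, $E_0(u^{2\nu})\le2\gamma^\nu$.

We may assume that $f$ is supported on cliques and that $\|f\|_1=1$. Put $a_t=E_0(u^{2t}f^2)$. For $|S|\le2D$, applying (5.1) to $u^\nu x_S$ and $u^\nu(1-x_S)$ gives $|E_0(u^{2\nu}x_S)|\le3\gamma^\nu$. Hence $a_\nu\le3\gamma^\nu$.

Applying (5.1) to $(u^{t+1}-u^{t-1})f$ gives
$$a_{t+1}-2a_t+a_{t-1}\ge-\gamma^\nu\qquad(1\le t<\nu).$$
Therefore $a_\nu-a_0\ge\nu(a_1-a_0)-\nu^2\gamma^\nu$. By (5.3),
$$a_1\le a_0+(\nu+3)\gamma^\nu\le2a_0,$$
which is the assertion. □

## 7. PSDness analysis, III: Shearer's measure

This section proves Theorem 3. It involves no randomness.

**7.1. Set-up.** Let $\mathcal A$ be the quotient of $\mathbb R[z][x_j:j\in U]$ by the relations $x_j^2=x_j$ and $x_jx_l=0$ for $jl\in H$. The monomials $x_A$ with $A$ independent form a basis over $\mathbb R[z]$. For $a\in[0,1]^U$ define the $\mathbb R[z]$-linear map
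$$\Phi_a(x_A)=\prod_{j\in A}a_jz_j .$$
Put $\langle f,g\rangle_a=\Phi_a(fg)$ and $\|f\|_a^2=\Phi_a(f^2)$. These are polynomials in $z$.

Let $\sigma_W$ set the variables $x_j$ with $j\in W$ to zero, and write $\sigma_j=\sigma_{N[j]}$. Let $\partial_jx_A=x_{A\setminus\{j\}}$ if $j\in A$, and $\partial_jx_A=0$ otherwise. Then $\partial_jf$ involves no variable $x_l$ with $l\in N[j]$. The map $\sigma_j+\partial_j$ is the homomorphism that sets $x_j$ to 1 and its neighbours to 0.

Order $U$, and put $N(j,l)=\{l'\in N[j]:l'<l\}$. Checking on the basis gives
$$\Phi_a(x_jf)=a_jz_j\Phi_a(\sigma_jf+\partial_jf),\qquad\frac{\partial\Phi_a(f)}{\partial a_j}=z_j\Phi_a(\partial_jf), \tag{7.1}$$
$$\partial_j(f^2)=(\sigma_jf+\partial_jf)^2-(\sigma_jf)^2,\qquad f-\sigma_jf=\sum_{l\in N[j]}x_l\,\sigma_{N(j,l)}\partial_lf. \tag{7.2}$$

**7.2. Positivity.**

**Lemma 7.1.** *Let $f\in\mathcal A$ have degree at most $s\le d$ in $x$, and total degree at most $d$. Let $a\in[0,1]^U$, and let $W$ be contained in a closed neighbourhood. Then $\|f\|_a^2$ and $2\|f\|_a^2-\|\sigma_Wf\|_a^2$ both lie in $\mathcal K_{2d+4s}$.*

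*Proof.* We use induction on $s$. The case $s=0$ is immediate. Put $t_0=2d+4(s-1)$. Below, an inequality between polynomials means that their difference lies in the cone named at that step. Multiplying by a generator raises the index of the cone by one. The cones are closed, so inequalities can be integrated.

*Step 1: a flow.* Let $b_j(t)=ta_j$ for $j\notin W$. On $W$, let either $b_j(t)=ta_j$ throughout or $b_j(t)=(1+t)a_j/2$ throughout. For $0\le t\le1$ put
$$f_t=\exp\Big((1-t)\sum_{j\notin W}a_jz_j\partial_j\Big)f,\qquad\mathcal D_t(g)=\sum_ja_jz_j\|\partial_jg\|^2_{b(t)}.$$
The exponential is a finite sum and raises neither degree. Take all inner products at $b(t)$. By (7.1) and (7.2),
$$\frac d{dt}\|f_t\|^2=\sum_j\dot b_jz_j\|\partial_jf_t\|^2-2\sum_j\dot b_jz_j\langle\partial_jf_t,f_t-\sigma_jf_t\rangle+2\sum_{j\in W}\dot b_jz_j\langle\partial_jf_t,f_t\rangle. \tag{7.3}$$
The same identities give
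$$\langle\partial_jf_t,f_t-\sigma_jf_t\rangle=\sum_{l\in N[j]}b_lz_l\,\langle\sigma_l\partial_jf_t,\ \sigma_{N(j,l)}\partial_lf_t\rangle .$$
By induction, in $\mathcal K_{t_0}$,
$$\pm2\langle\sigma_l\partial_jf_t,\sigma_{N(j,l)}\partial_lf_t\rangle\le2\|\partial_jf_t\|^2+2\|\partial_lf_t\|^2 .$$
Summing, the second term of (7.3) lies between $\pm4\kappa\mathcal D_t(f_t)$ in $\mathcal K_{t_0+2}$. In particular it lies between $\pm\frac14\mathcal D_t(f_t)$.

*Step 2: the first assertion, in $\mathcal K_{t_0+2}$.* Take $W=\emptyset$. Then
$$\frac d{dt}\|f_t\|^2\ge\tfrac34\mathcal D_t(f_t)\ge0. \tag{7.4}$$
At $t=0$ the norm $\|f_0\|_0^2$ is the square of a polynomial in $z$ of degree at most $d$. Integrating gives $\|f\|_a^2\ge0$.

*Step 3: a crude second assertion, in $\mathcal K_{t_0+3}$.* By Step 2,
$$2\langle\partial_jf_t,f_t\rangle\ge-\tfrac18\|\partial_jf_t\|^2-8\|f_t\|^2 .$$
Both choices of $b$ satisfy $a/2\le\dot b\le a$. So (7.3) gives $\frac d{dt}\|f_t\|^2\ge\frac18\mathcal D_t(f_t)-8\kappa\|f_t\|^2$, and therefore
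$$\frac18\int_0^1\mathcal D_t(f_t)\,dt\le3\|f\|_a^2-\|f_0\|^2_{b(0)}. \tag{7.5}$$

Now use the second choice of $b$. The map $\sigma_W$ commutes with the flow, and the last term of (7.3) vanishes for $\sigma_Wf_t$. By induction,
$$\frac d{dt}\|\sigma_Wf_t\|^2\le\tfrac54\mathcal D_t(\sigma_Wf_t)\le\tfrac52\mathcal D_t(f_t).$$
Since $b(0)$ is supported on $W$, we have $\|\sigma_Wf_0\|_{b(0)}^2=\|f_0\|_0^2$.

Apply (7.5) with the first choice of path, replacing $a$ by $b(0)$ and $f$ by $f_0$. That flow is constant, so $\|f_0\|_0^2\le3\|f_0\|_{b(0)}^2$. Combining these bounds,
$$\|\sigma_Wf\|_a^2\le3\|f_0\|^2_{b(0)}+20\big(3\|f\|_a^2-\|f_0\|_{b(0)}^2\big)\le60\|f\|_a^2 .$$

*Step 4: the second assertion, in $\mathcal K_{t_0+4}$.* Keep $f$ fixed. Let $a(t)=ta$ on $W$ and $a(t)=a$ elsewhere. By (7.1), (7.2) and Steps 2 and 3,
$$\frac d{dt}\|f\|^2_{a(t)}\ge-\sum_{j\in W}a_jz_j\|\sigma_jf\|^2_{a(t)}\ge-60\kappa\|f\|_{a(t)}^2 .$$
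Hence $\|\sigma_Wf\|_a^2=\|f\|_{a(0)}^2\le\exp(0.6)\|f\|_a^2\le2\|f\|_a^2$. □

**7.3. The size constraint.**

*Proof of Theorem 3.* Let $f$ have real coefficients and degree at most $d$. Take $a$ to be the all-ones vector, so that $E_1=\mathcal E\circ\Phi_a$. Lemma 7.1 gives $E_1(f^2)\ge0$.

Write $\mathcal D=\sum_jz_j\|\partial_jf\|^2$ and $g_j=f-\sigma_jf$. The following inequalities hold in $\mathcal K_{6d+2}\subseteq\mathcal K_{7d}$. By (7.1), (7.2) and Lemma 7.1,
$$\|g_j\|^2=\sum_{l\in N[j]}z_l\langle\sigma_{N(j,l)}\partial_lf,\ \sigma_lg_j+\partial_lf\rangle\le\tfrac52\sum_{l\in N[j]}z_l\|\partial_lf\|^2+\kappa\|g_j\|^2 .$$
Thus $\sum_jz_j\|g_j\|^2\le3\kappa\mathcal D$.

We have $f=(\sigma_jf+\partial_jf)+g_j-\partial_jf$, and $\Phi_a(x_jf^2)=z_j\|\sigma_jf+\partial_jf\|^2$. Cauchy–Schwarz gives
$$50\omega\|f\|^2\le z(U)\|f\|^2\le3\Phi_a(x(U)f^2)+4\mathcal D. \tag{7.6}$$

Consider the flow with $W=\emptyset$, and put $\varphi(t)=\mathcal E\big(\|f_t\|_{ta}^2\big)$. This polynomial has degree at most $2d$. By (7.4) it is nonnegative and nondecreasing on $[0,1]$. The Markov brothers' inequality gives $\varphi'(1)\le8d^2\varphi(1)$. By (7.4) again, $\mathcal E(\mathcal D)\le11d^2E_1(f^2)$.

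Apply $\mathcal E$ to (7.6) and use $\omega\ge d^2$. This yields $E_1(x(U)f^2)\ge2\omega E_1(f^2)$. □

## 8. Last step

**8.1. Correlations come from few vertices.**

**Lemma 8.1.** *With probability $1-o(1)$ over $G(n,1/4)$, every $W$ with $|W|\ge n^{1/3}$ has an associated set $B(W)$ of at most $\gamma^{-2}\log^4n$ vertices with the following property. It contains every $S$ such that $|S|\le\tau$ and $|\psi_S(W)|>\gamma|W|/4$.*

*Proof.* Put $t=\lceil\gamma^{-2}\log^2n\rceil$, so that $t\tau\le\gamma|W|/20$. Choose such sets $S$ greedily, each not contained in the union of the earlier ones. It suffices to show that the process stops before $t$ steps.

Fix $W$, a sequence $S_1,\dots,S_t$ in which each set has a new vertex, and signs $\eta_i$. Put $W'=W\setminus\bigcup S_i$. If $\eta_i\psi_{S_i}(W)>\gamma|W|/4$ for all $i$, then
$$\sum_{j\in W'}\sum_{i=1}^t\eta_i\psi_{S_i}(\{j\})\ge t\gamma|W|/5 .$$
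Each summand is bounded by 1 and has a centred factor $\chi_{jv}$ that occurs in no earlier summand. By Azuma's inequality, the probability is at most $\exp(-|W|\log^2n/50)$. For each value of $|W|$ there are at most $n^{2|W|}$ choices of the data. □

**8.2. Resilience at density $1/4$.** Put $\Delta=\lfloor10^{-6}n/\omega\rfloor$ and $b=n\Delta/4\ge10^{-7}n^2/\omega$.

**Proposition 8.1.** *With probability $1-o(1)$, the graph $G\sim G(n,1/4)$ stays hard after the deletion of any $b$ or fewer edges.*

*Proof.* With probability $1-o(1)$, the following three statements hold.

- The conclusion of Lemma 8.1 holds.
- Every vertex has at least $\Delta$ neighbours and $3\Delta$ non-neighbours.
- For at least half of the $m$-sets $U$, the graph $G[U]$ satisfies the conclusion of Theorem 2.

Fix such a $G$, and a subgraph $H$ with at most $b$ edges. The set $V_0$ of vertices with $H$-degree at most $\Delta$ has size at least $n/2$.

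For $i\in V_0$, let $W_i$ consist of $i$, exactly $\Delta$ of its $G$-neighbours, including all of its $H$-neighbours, and exactly $3\Delta$ of its non-neighbours. Then $\psi_{\{i\}}(W_i)=0$ and $|W_i|\ge n^{1/3}$.

*Subsampling.* Choose a uniformly random $m$-set $U$. With probability $1-o(1)$ it has the following properties.

(a) For $W=V_0$ and for each $W=W_i$, and for all $S$ with $0\le|S|\le\tau$,
$$\Big|\psi_S(W\cap U)-\frac mn\psi_S(W)\Big|\le\frac\gamma4\cdot\frac mn|W| .$$

(b) The set $U$ is disjoint from $B(V_0)$.

(c) All but at most $\gamma m/10$ of the vertices $i\in V_0\cap U$ satisfy $B(W_i)\cap U\subseteq\{i\}$.

Property (a) follows from Bernstein's inequality, which is valid for sampling without replacement [Hoe63], since $\gamma^2m|W|/n=\Omega(n^{1/5})$. Properties (b) and (c) follow from Markov's inequality, since $|B(W)|\,m/n=o(\gamma)$.

Fix a $U$ with these properties for which Theorem 2 holds in $G[U]$. Let $U'$ be the set of non-exceptional vertices in (c), so that $|U'|\ge m/3$.

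By (a)–(c) and $\psi_{\{i\}}(W_i)=0$, the set $U'$ and the sets $W_i\cap U$ with $i\in U'$ are flat in $G[U]$. Their means $\mu=q|W|$ are at least $\gamma^{-2}$, because $qm/\omega\ge\gamma^{-4}$. Moreover,
$$q|U'|\ge qm/3,\qquad q|W_i\cap U|\le5\cdot10^{-6}\,qm/\omega. \tag{8.1}$$

*Thinning.* Let $E_0$ be the functional of $G[U]$. Put $\rho=300\omega/(qm)$ and $\mathcal E(p)=E_0(p(\rho x))$. We check the hypothesis of Theorem 3 for the graph $H[U']$.

For each of the flat sets $W$ above, put $v_W=x(W)/\mu-1$. By (8.1), after the substitution $z=\rho x$ every generator is a nonnegative combination of $1$, the variables $x_j$, and the forms $1\pm2v_W$. A factor $x_j=x_j^2$ can be absorbed into the square.

Let $v_1,\dots,v_r$ be any of the forms $v_W$, and suppose that $r+\deg p\le D$. Theorem 2 and Cauchy–Schwarz give
$$|E_0(v_1\cdots v_r\,p^2)|\le(\sqrt2\gamma^{1/4})^rE_0(p^2).$$
Expanding the product, we get
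$$E_0\Big(\prod_{i\le r}(1\pm2v_i)\,p^2\Big)\ge\big(2-(1+3\gamma^{1/4})^r\big)E_0(p^2)\ge0 .$$
So $\mathcal E$ is nonnegative on $\mathcal K_{7d}$.

The functional $E_1$ of Theorem 3 is supported on $H$-independent cliques of $G[U']$, and $E_1(1)=E_0(1)>0$. By Lemma 3.1, the graph $G\setminus H$ is hard. □

**8.3. From resilience to probability.**

*Proof of Theorem 1.* Let $\mathcal B$ be the set of graphs that can be made non-hard by deleting at most $b/2$ edges. Write $\Pr[G(n,1/2)\in\mathcal B]=e^{-t}$.

Let $G$ be uniform on $\mathcal B$, and expose its pairs in a fixed order. Let $p_{uv}$ be the conditional probability that $uv$ is an edge, given the earlier pairs. The chain rule for relative entropy and Pinsker's inequality give
$$t\ge\sum_{uv}\mathbb E\,2(p_{uv}-\tfrac12)^2\ge\frac18\sum_{uv}\Pr[p_{uv}<\tfrac14].$$

Take independent uniform variables $\xi_{uv}\in[0,1]$. Put $uv$ in $G$ when $\xi_{uv}\le p_{uv}$, and in $G_0$ when $\xi_{uv}\le1/4$. Then $G_0\sim G(n,1/4)$ and $\mathbb E|G_0\setminus G|\le2t$.

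With positive probability, therefore, $|G_0\setminus G|\le8t$ and $G_0$ satisfies the conclusion of Proposition 8.1. Since $G\in\mathcal B$, deleting at most $8t+b/2$ edges makes $G_0$ a subgraph of a non-hard graph, and hence non-hard. This forces $8t+b/2>b$, so $t>b/16$. The theorem follows once $c\le10^{-7}/16$. □

## 9. Conclusion

For $d\le c\epsilon^2\log n$ and $d^2\le\omega\le n^{1/2-\epsilon}$, Turán's construction is optimal up to a constant factor as a way to make a random graph easy for degree-$d$ SoS. This holds both for the number of deleted edges and for the logarithm of the probability. Two questions remain.

1. Does Turán's construction also give the correct leading constants?
2. Does resilience to $\Omega(n^2/\omega)$ deletions extend to degree $\Omega(\epsilon\log n)$?

## References

[AB] S. Arora and A. Bhaskara. A note on the Lovász theta number of random graphs. Manuscript.

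[AMP16] K. Ahn, D. Medarametla, and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[BHK+19] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48, 2019.

[Cha02] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.

[Coj05] A. Coja-Oghlan. The Lovász number of random graphs. *Combin. Probab. Comput.* 14, 2005.

[DM15] Y. Deshpande and A. Montanari. Improved sum-of-squares lower bounds for hidden clique and hidden submatrix problems. *COLT*, 2015.

[FK03] U. Feige and R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Comput.* 32, 2003.

[HKP+18] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, and T. Schramm. On the integrality gap of degree-4 sum of squares for planted clique. *ACM Trans. Algorithms* 14, 2018.

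[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[Mar86] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

[MPW15] R. Meka, A. Potechin, and A. Wigderson. Sum-of-squares lower bounds for planted clique. *STOC*, 2015.

[MR26] M. Mosievskiy and L. Reyzin. Multiple planted structures below $\sqrt n$: an SoS integrality gap and an SQ lower bound. arXiv:2604.07278.

[Pan21] S. Pang. SOS lower bound for exact planted clique. *CCC*, 2021. Numbering refers to the full version.

[PR20] A. Potechin and G. Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.

[PX26] A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064.

[She85] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.

[SS05] A. Scott and A. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 2005.

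[XFQT26] H. Xu, S. Fu, Y. Qiao, and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.
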